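# Below Two Bits per Bit, No Number Format Multiplies Cheaply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Number formats for deep learning are selected by plotting fidelity against dot product area and memory for a finite list of candidates. This paper determines the asymptotic shape of that plot over all formats and all circuits. Suppose that a dot product of Gaussian vectors is required to $m$ bits. Its operands may be encoded by arbitrary functions of the whole vectors, using $\rho_x m$ and $\rho_y m$ bits per element. If $1/\rho_x+1/\rho_y>1$, every circuit laid out in the plane needs area $\Omega(m^2)$ per element, which the ordinary array multiplier attains. If $1/\rho_x+1/\rho_y<1$, a residue format needs only $O(m\log m)$. For equal budgets, the frontier therefore has a sharp transition at two stored bits per bit of fidelity. The lower bound is unconditional and rests on an influence inequality for positive definite matrices.

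## I. Introduction

The number format of an accelerator determines both the size of its arithmetic units and the volume of data that feeds them. Rouhani et al. [1] studied this choice through Block Data Representations (BDR). They evaluated more than 800 configurations and chose the shared microexponent (MX) formats from the resulting Pareto plot. That plot involves three quantities:

- **Fidelity**, measured by the quantization signal-to-noise ratio (QSNR).
- **Area**, the size of the circuit that computes a dot product.
- **Memory**, the number of bits that represent each operand.

A sweep cannot tell whether its frontier reflects the problem or only the candidates. Every BDR format has a binary mantissa, and an array multiplier grows quadratically with that mantissa. A logarithmic code, a lattice quantizer, a rotation or an unknown encoding might avoid this cost. So might a circuit that approximates the sum without forming the individual products. The classical area bounds for multiplication [2], [3] exclude none of these possibilities, since they concern one exact product of binary numbers.

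We remove the restrictions on both the format and the circuit, and find two regimes. With fewer than $2-\delta$ bits per bit of fidelity in each operand, no format improves on the array multiplier by more than a constant factor. With $2+\delta$ bits, the area falls from quadratic to nearly linear. For unequal budgets, the boundary is the hyperbola $1/\rho_x+1/\rho_y=1$.

It follows that the area–memory product used in [1] has optimal order $m^{2+o(1)}$, while the BDR family needs $\Omega(m^3)$. The results are asymptotic in the precision $m$. They do not rank particular formats at four or eight bits.

## II. Format Overview

Logarithms are base two, except for $\ln$.

**Positional Formats.** Integer, floating-point, block floating-point and MX formats store a binary mantissa together with scale information. With fixed block sizes and enough exponent range, each mantissa bit contributes 6.02 dB, up to an additive constant overall [1, Theorem 1]. These formats deliver $m$ bits of fidelity from $m+o(m)$ bits per element.

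**Residue Formats.** A residue format stores an integer modulo several small primes [4]. Each prime has its own narrow multiply–accumulate lane. The lanes do not interact until the Chinese remainder theorem recovers the sum. The moduli must accommodate a product, so an $m$-bit number occupies about $2m$ bits.

**General Formats.** In this paper, a *format* is any pair of measurable maps
$$x\mapsto U(x),\qquad y\mapsto V(y)$$
from $\mathbb R^n$ to bit strings of fixed lengths. Each bit may depend on the whole vector. The definition includes any number of scaling levels, lookup tables, transforms and vector quantizers. The cost of encoding is not charged.

## III. The Full Design Space

### A. Numerical Fidelity

A general format need not assign a value to each element, so we measure QSNR at the output. Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^n$. An estimate $\hat s$ of their dot product has *fidelity* $m$ if
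$$\mathbb E(\hat s-\langle x,y\rangle)^2\le\varepsilon^2n,\qquad \varepsilon=2^{-m}. \tag{1}$$
This is a QSNR of at least $6.02\,m$ dB.

Our lower bounds also cover randomized designs and vectors multiplied by independent random scales. In each case, some fixed value of the seed or the scales meets the same QSNR target.

### B. Hardware Cost

**Area.** A *unit* is an acyclic Boolean circuit placed on the grid $\mathbb Z^2$. Each cell holds at most $\kappa$ gates, where $\kappa$ is a sufficiently large constant. Connections join gates in the same cell or in adjacent cells, including diagonal neighbors. A long wire is a chain of buffers.

Each bit of $U$ and $V$ enters at one input pin, which counts as a gate. Pins may be placed anywhere, with at most one per cell. The output has at most $3m+\log n$ bits, and $\hat s$ may be any function of it. The *area* is the number of occupied cells.

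This is the combinational form of the usual VLSI model [5]. We also consider placements in $\mathbb Z^\nu$. Unrolling a clocked planar chip with a fixed input schedule gives a placement in $\mathbb Z^3$, whose cell count is area times time.

**Memory.** A format has *redundancy* $(\rho_x,\rho_y)$ if $U$ and $V$ have at most $\rho_xmn$ and $\rho_ymn$ bits. The pair $(U,y)$ determines $\hat s$, so (1) gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid U)=\mathbb E\operatorname{Var}(\langle x,y\rangle\mid U,y)\le\varepsilon^2n. \tag{2}$$
By the Gaussian rate–distortion bound, $U$ has at least $mn$ bits, and likewise $V$. Thus redundancy is at least one, and the area is at least $2mn$.

### C. The Pareto Frontier

**Theorem 1.** *Fix $\rho_x,\rho_y>1$. Let $a(m,n)$ be the least area per element over all formats of redundancy $(\rho_x,\rho_y)$ and all units of fidelity $m$. For large $m$ and $m\le n\le2^m$,*
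$$
\begin{aligned}
a(m,n)&=\Theta(m^2) &&\text{if } 1/\rho_x+1/\rho_y>1,\\
2m\le a(m,n)&=O(m\log m) &&\text{if } 1/\rho_x+1/\rho_y<1.
\end{aligned}
$$
*In the first case, for each fixed $\nu\ge2$ and all sufficiently large $m$ and $n$, every placement in $\mathbb Z^\nu$ needs $\Omega(m^{\nu/(\nu-1)})$ cells per element.*

Taking $\nu=3$ shows that a clocked chip in the first regime needs an area–time product of $\Omega(m^{3/2})$ per element. Combining Theorem 1 with (2) gives the optimum of the objective in [1].

**Corollary.** *For $m\le n\le 2^m$, the least product of area per element and bits per element is between $\Omega(m^2)$ and $O(m^2\log m)$. Under a common redundancy bound $\rho\in(1,2)$, it is $\Theta(m^3)$.*

**Table I.** Cost per element at fidelity $m$. Redundancies omit $o(1)$ terms.

| Format | $\rho_x$ | $\rho_y$ | Area | Area × memory |
|---|---|---|---|---|
| INT, FP, BFP, MX | 1 | 1 | $\Omega(m^2)$ | $\Omega(m^3)$ |
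| Any format | $2-\delta$ | $2-\delta$ | $\Omega(m^2)$ | $\Omega(m^3)$ |
| Residue | 2 | 2 | $O(m\log m)$ | $O(m^2\log m)$ |
| Residue, $y$ in four chunks | 5/4 | 5 | $O(m\log m)$ | $O(m^2\log m)$ |

**Communication Lower Bound.** The main step does not involve geometry. Partition the bit positions of $U$ and $V$ into parts indexed by a finite set $\mathcal P$. Let $(U_j,V_j)$ be the bits in part $j$. A *transcript* is a function $Z$ of $(U,V)$ whose level sets have the form
$$\{Z=z\}=\bigcap_{j\in\mathcal P}\{(U_j,V_j)\in C_j(z)\} \tag{3}$$
for some sets $C_j(z)$. The record of any deterministic exchange of messages among the parts has this form.

**Theorem 2.** *Let $1/\rho_x+1/\rho_y>1$. There are $\sigma,\gamma>0$ and $m_0$ such that the following holds for all $m\ge m_0$, all $n$, and every format of redundancy $(\rho_x,\rho_y)$. If each part has at most $\sigma m$ bits and a transcript $Z$ takes at most $2^{\gamma mn}$ values, then no function of $Z$ has fidelity $m$.*

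The hyperbola has an informal explanation. Select a fraction $t$ of the parts. Reveal their bits of $U$, and reveal the bits of $V$ in all other parts. If some direction remains uncertain in both $x$ and $y$, the two groups must communicate to multiply along it. Removing all uncertainty from $x$ takes $t\ge1/\rho_x$, and removing it from $y$ takes $1-t\ge1/\rho_y$. When $1/\rho_x+1/\rho_y>1$, some $t$ satisfies neither condition.

The difficulty is that the uncertain directions may depend on the operands, the selected parts and the scale. The proof shows that, when the parts are small and communicate little, nearly fixed directions can be used. Proofs of both theorems appear in Sections VII and VIII.

## IV. Compute Flow

This section constructs the units that give the upper bounds in Theorem 1.

**Quantization.** Clip each coordinate to $[-m,m]$ and truncate it toward zero to a multiple of $\varepsilon/4$. For large $m$,
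$$\mathbb E(\hat x_i-x_i)^2\le\varepsilon^2/16+\mathbb E[x_i^2;\,|x_i|>m]\le\varepsilon^2/4,\qquad \mathbb E\hat x_i^2\le1.$$
The errors $\hat x_i\hat y_i-x_iy_i=(\hat x_i-x_i)\hat y_i+x_i(\hat y_i-y_i)$ are independent and centered, with second moments at most $\varepsilon^2$. It therefore suffices to compute an exact dot product of signed integers with $m'=m+O(\log m)$ magnitude bits.

**Positional Unit.** Store these integers in binary. Give each element a square of side $O(m)$ containing an array multiplier and an adder. Pass the running sum through the squares. It has $O(m)$ bits because $n\le2^m$. The area is $O(nm^2)$, and the redundancy is $1+o(1)$.

**Residue Unit.** Suppose that $1/\rho_x+1/\rho_y<1$, or equivalently $(\rho_x-1)(\rho_y-1)>1$. Choose positive integers $k_x,k_y$ with
$$1+k_x/k_y<\rho_x,\qquad 1+k_y/k_x<\rho_y.$$
Split each integer of the first operand into $k_x$ chunks of $h_x=\lceil m'/k_x\rceil$ bits, each carrying the integer's sign. Split the second operand likewise into $k_y$ chunks of $h_y$ bits.

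Put $w=\lceil2\log m\rceil$ and choose
$$M=\left\lceil\frac{h_x+h_y+\log m+1}{w-1}\right\rceil$$
distinct primes between $2^{w-1}$ and $2^w$. There are enough for large $m$. Their product $P$ exceeds $2m\,2^{h_x+h_y}$. Store each chunk modulo each prime. The first operand then takes
$$k_xMw=(1+k_x/k_y+o(1))\,m$$
bits per element, and the second takes $(1+k_y/k_x+o(1))\,m$.

Process the elements in batches of at most $m$. Within a batch, each prime has a strip of $m$ squares of side $O(\log m)$. A square receives the residues of one element and adds their $k_xk_y$ pairwise products to running integer sums. These sums have $O(\log m)$ bits. The $M$ strips form an $O(m)\times O(m\log m)$ rectangle.

For each pair of chunk positions, the true batch sum has magnitude below $P/2$. It is therefore the centered remainder modulo $P$ of a fixed integer combination of the lane outputs. Array adders and dividers compute these remainders in area $O(m^2)$. Shifting and adding them gives the batch result, which joins a running total on a bus of width $O(m)$.

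Each batch occupies $O(m^2\log m)$ cells, so the total area is $O(nm\log m)$.

## V. Related Work

The comparison of formats by QSNR, area and memory comes from [1]. Later studies examine further integer, floating-point and hierarchical formats [6]–[8]. Ordentlich and Polyanskiy determine the relation between memory and error for quantized matrix products and compare practical formats with it [9], [10]. Their limits place no restriction on the size of the decoder.

Cutting a layout to obtain a communication bound is due to Thompson [5]. Brent and Kung [2] and Abelson and Andreae [3] applied it to binary multiplication. The exponents $2$ and $3/2$ are familiar from that work. Theorem 1 shows that they survive approximation, accumulation and arbitrary vector encoding, up to an exact redundancy threshold.

Residue arithmetic is classical [4] and has recently been used to emulate wide matrix products on narrow hardware [11]. Section IV combines it with ordinary chunking. We claim no novelty for these ingredients. The contribution is the matching converse.

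Related thresholds occur in algebraic settings. Multiplying two polynomials with $k$ coefficients requires $2k-1$ bilinear products [12]. Approximation can nearly halve the corresponding recovery threshold in coded computing when costs are counted in real numbers [13]. Theorem 2 counts bits, and its threshold is attained by exact arithmetic on the quantized operands. Our starting step of fixing complementary shares of two factors is familiar from multiplicative secret sharing [14].

The influence argument follows Kahn, Kalai and Linial [15] and Talagrand [16]. Vector-valued and metric-valued versions are studied in [17]. Passing to the tangent space at a barycenter is a standard device in nonpositive curvature. The final entropy calculation adapts the converse for priority encoding transmission [18].

## VI. Conclusion

Over all number formats, dot product area is quadratic in the precision on one side of $1/\rho_x+1/\rho_y=1$ and nearly linear on the other. Changes to scaling hierarchies or element types can improve only constant factors while the redundancy stays strictly on the first side.

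We do not settle the behavior on the hyperbola itself or remove the factor $\log m$ in the second regime. The constants in the lower bound are very small. Matrix engines also require separate analysis, because they can expand an operand once and reuse it. When such an engine is built from separate dot product units, Theorem 1 constrains the representation delivered to those units.

## VII. Proof of Theorem 1

Section IV gives the upper bounds, and (2) gives $a(m,n)\ge2m$. It remains to derive the main lower bound from Theorem 2.

Consider a unit occupying $A$ cells of $\mathbb Z^\nu$. Tile the grid by cubes of side $\ell$. Under a random shift of the tiling, a cell lies on a face of its cube with probability at most $2\nu/\ell$. Fix a shift with at most $2\nu A/\ell$ occupied face cells.

Order the positions in each cube lexicographically, and cut the order after every $\lfloor\sigma m\rfloor$ input pins. Each resulting part has at most $\sigma m$ input bits. For large $m$, there are at most $2(\rho_x+\rho_y)n/\sigma$ cuts in total.

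Adjacent positions differ by at most $\nu\ell^{\nu-1}$ in the order. Each cut therefore creates at most $2\nu\ell^{\nu-1}$ further cells adjacent to another part.

Let $Z$ list the output and the values of all gates in cells adjacent to another part. Given a proposed value $z$, evaluate each part using $z$ for the signals that it receives from outside. Induction in topological order shows that $Z=z$ exactly when every part reproduces its own entries of $z$. Thus $Z$ satisfies (3). Its length is at most
$$\frac{2\nu\kappa A}{\ell}+\frac{4\nu\kappa(\rho_x+\rho_y)}{\sigma}\,n\ell^{\nu-1}+(3m+\log n).$$

Take $\ell=\lfloor\beta m^{1/(\nu-1)}\rfloor$, with $\beta>0$ small enough that the second term is at most $\gamma mn/3$. The third term is also at most $\gamma mn/3$ for large $n$. Since $Z$ determines $\hat s$, Theorem 2 forces
$$A>\frac{\gamma mn\ell}{6\nu\kappa}=\Omega\big(nm^{\nu/(\nu-1)}\big).\qquad\blacksquare$$

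## VIII. Proof of Theorem 2

Suppose that a function of $Z$ satisfies (1). We use integers $q\ge3$ and $b\ge2$, chosen in the last step in terms of $\rho_x,\rho_y$ alone. Set
$$\gamma=b^{-3},\qquad \sigma=\theta/b,$$
where $\theta$ is given by Lemma 4 with $\delta=1/b$ and $\tau=1/q$. Throughout, $m$ is large in terms of these constants. No constant depends on $n$ or $|\mathcal P|$.

For $J\subseteq\mathcal P$, write $U_J=(U_j)_{j\in J}$, and similarly for $V$. Let $\mu_t$ be the law of a set that contains each part independently with probability $t$.

### A. Measuring uncertainty

For $n\times n$ matrices $A\succeq0$ and $B\succ0$, define
$$e(A\mid B)=\tfrac12\log\det(\mathbf I+B^{-1}A).$$
This is increasing in $A$ and decreasing in $B$. For $A\succ0$,
$$e(A\mid B)=e(\varepsilon^2B^{-1}\mid\varepsilon^2A^{-1})=e(B\mid A)+\tfrac12\log\frac{\det A}{\det B}. \tag{4}$$
Since $e(A+B\mid C)=e(A\mid B+C)+e(B\mid C)$, we have the triangle inequality
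$$e(A\mid C)\le e(A\mid B)+e(B\mid C). \tag{5}$$
For random $A,B$, concavity of the logarithm gives
$$\mathbb E\operatorname{tr}(B^{-1}A)\le kn\quad\Longrightarrow\quad\mathbb E\,e(A\mid B)\le\tfrac n2\log(1+k). \tag{6}$$

For side information $F$ and a fixed $N\succ0$, put
$$\mathcal I_x(N\mid F)=I(x;\,x+N^{1/2}g\mid F),$$
where $g$ is an independent standard Gaussian vector. A small value means that an observation with noise covariance $N$ adds little to $F$. Define $\mathcal I_y$ in the same way. When we substitute a random matrix for $N$, we evaluate this deterministic function at that matrix.

**Lemma 1.**

1. $\mathcal I_x(N\mid F)\le\mathbb E\,e(\operatorname{Cov}(x\mid F)\mid N)$.
2. *Adding side information cannot increase $\mathcal I_x$. Adding a variable with at most $2^c$ values decreases it by at most $c$.*
3. $\mathcal I_x(N'\mid F)\le\mathcal I_x(N\mid F)+e(N\mid N')$.
4. $\mathcal I_x\big((\sum_lN_l^{-1})^{-1}\mid F\big)\le\sum_l\mathcal I_x(N_l\mid F)$.

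*Proof.* In terms of differential entropy,
$$\mathcal I_x(N\mid F)=h(x+N^{1/2}g\mid F)-h(N^{1/2}g).$$
The Gaussian maximum entropy bound gives item 1. Adding $G$ decreases this expression by $I(x+N^{1/2}g;G\mid F)$, which gives item 2.

For item 3, take observations $X,X'$ with independent noises of covariances $N,N'$. Then
$$I(x;X'\mid F)\le I(x;X\mid F)+I(x;X'\mid X,F).$$
The last term is at most $h(X'-X)-h(X'-x)=e(N\mid N')$.

For item 4, take observations with independent noises of covariances $N_l$. Their precision-weighted average has noise covariance $(\sum_lN_l^{-1})^{-1}$. Apply data processing and subadditivity of entropy. ∎

Define
$$\Phi_J(N)=\mathcal I_x(\varepsilon^2N^{-1}\mid U_J)+\mathcal I_y(N\mid V_{J^c}).$$
We call $N$ a *witness* for $J$ when this is small compared with $mn$. Along each eigenvector of a witness, the resolutions at which $x$ and $y$ are known multiply to $\varepsilon$.

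Use the usual distance on positive definite matrices,
$$d(N,N')=\|\ln(N^{-1/2}N'N^{-1/2})\|_F.$$
If $\lambda_i$ are the eigenvalues of $N^{-1}N'$, then
$$e(N\mid N')+e(N'\mid N)=\tfrac12\sum_i\log(2+\lambda_i+\lambda_i^{-1})\le n+\sqrt n\,d(N,N').$$
Items 2 and 3 of Lemma 1, together with (4), now give
$$\Phi_J(N)\le\Phi_{J'}(N')+\sigma m\,|J\triangle J'|+n+\sqrt n\,d(N,N'). \tag{7}$$

### B. The remaining uncertainties are nearly orthogonal

**Lemma 2.** *For fixed $J$, the matrices*
$$S=\operatorname{Cov}(x\mid Z,U_J,y),\qquad T=\operatorname{Cov}(y\mid Z,V_{J^c},x)$$
*satisfy $\mathbb E\operatorname{tr}(ST)\le\varepsilon^2n$.*

*Proof.* Fix a value of $G=(Z,U_J,V_{J^c})$. In (3), each constraint with $j\in J$ now involves only $y$, and each constraint with $j\notin J$ involves only $x$. Thus $x$ and $y$ are independent given $G$. In particular, $S$ and $T$ are their covariances given $G$.

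Conditional independence gives $\operatorname{Var}(\langle x,y\rangle\mid G)\ge\operatorname{tr}(ST)$. Since $G$ determines $\hat s$, the claim follows from (1). ∎

### C. Witnesses that do not depend on the operands

The matrices in Lemma 2 depend on $x$ and $y$. We replace them by matrices built from independent trial runs.

**Lemma 3.** *There are random matrices $N_J=N_J(\omega)$, one for each $J\subseteq\mathcal P$, such that:*

*(a) $b\varepsilon^2\mathbf I\preceq N_J\preceq2b\,\mathbf I$.*

*(b) If $J'\subseteq J$, then $\mathbb E_\omega\operatorname{tr}(N_J^{-1}N_{J'})\le n$.*

*(c) If $t$ is uniform on $[0,1]$ and $J\sim\mu_t$, independently of $\omega$, then $\mathbb E\,\Phi_J(N_J)\le6mn/b$.*

*Proof.* Let $\psi(C)=\mathbf I-(\mathbf I+C)^{-1}+\varepsilon^2\mathbf I$. This map is operator monotone and operator concave. Its values lie between $\varepsilon^2\mathbf I$ and $2\mathbf I$, and $\psi(C)\preceq C+\varepsilon^2\mathbf I$. For $\sigma$-fields $\mathcal F\subseteq\mathcal G$, the law of total covariance therefore gives
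$$\mathbb E[\psi(\operatorname{Cov}(y\mid\mathcal G))\mid\mathcal F]\preceq\psi(\operatorname{Cov}(y\mid\mathcal F)). \tag{8}$$

Take independent standard Gaussian vectors $y,x^1,x^2,\ldots$. Let $W_a$ consist of $x^1,\ldots,x^a$ and the $a$ transcripts for the pairs $(x^i,y)$. Put
$$T_J^a=\psi(\operatorname{Cov}(y\mid V_{J^c},W_a)).$$
In the rest of this proof, expectations also average over $J$ as in (c), unless $J$ is specified.

The numbers $\pi_a=\frac12\mathbb E\log\det T_J^a$ lie in $[-mn,n/2]$. Hence some $0\le a<b^2$ satisfies
$$\pi_a-\pi_{a+1}\le2mn/b^2.$$
Fix this $a$. Let $\omega=(\omega_1,\ldots,\omega_b)$ consist of independent copies of $(y,x^1,\ldots,x^a)$, and set
$$N_J=\sum_{l=1}^bT_J^a(\omega_l).$$
Property (a) is immediate. For fixed $J'\subseteq J$, condition on $(V_{J^c},W_a)$ in all $b$ copies. This determines $N_J$, and by (8) the conditional mean of $N_{J'}$ is at most $N_J$. This proves (b).

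*The $x$ term in (c).* Apply Lemma 2 with $x=x^{a+1}$. The information defining $T_J^{a+1}$ includes that defining $T_J^a$ and that defining $T$. By (8) and (6),
$$\mathbb E\,e(T_J^{a+1}\mid T_J^a)\le n/2,\qquad \mathbb E\,e(T_J^{a+1}\mid\psi(T))\le n/2.$$
Reverse the first expression using (4), and then apply (5):
$$\mathbb E\,e(T_J^a\mid\psi(T))\le n+2mn/b^2.$$
Lemma 2 and $\mathbb E\operatorname{tr}S\le n$ give $\mathbb E\operatorname{tr}(S\psi(T))\le2\varepsilon^2n$. So $\mathbb E\,e(S\mid\varepsilon^2\psi(T)^{-1})\le n$ by (6). Using (4) and (5) again,
$$\mathbb E\,e\big(S\mid\varepsilon^2(T_J^a)^{-1}\big)\le2n+2mn/b^2.$$

Now condition on $(J,y,x^1,\ldots,x^a)$. This leaves the law of $x$ unchanged and fixes $T_J^a$. The transcript $Z$ becomes a function of $x$, and the covariance of $x$ given $(U_J,Z)$ is $S$. Items 1 and 2 of Lemma 1 yield
$$\mathbb E\,\mathcal I_x\big(\varepsilon^2(T_J^a)^{-1}\mid U_J\big)\le\gamma mn+2n+2mn/b^2.$$
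By item 4,
$$\mathbb E\,\mathcal I_x(\varepsilon^2N_J^{-1}\mid U_J)\le mn/b^2+2bn+2mn/b. \tag{9}$$

*The $y$ term in (c).* Add one more independent copy $\omega_{b+1}$. Write $D_l=T_J^a(\omega_l)$ and $M_l=D_1+\cdots+D_l$. For $1\le l\le b$, monotonicity and exchangeability give
$$\mathbb E\,e(D_{b+1}\mid M_b)\le\mathbb E\,e(D_{l+1}\mid M_l)=\tfrac12\mathbb E\log\frac{\det M_{l+1}}{\det M_l}.$$
The sum over $l$ telescopes to at most $mn+\frac n2\log(2b+2)\le2mn$. Thus
$$\mathbb E\,e(D_{b+1}\mid N_J)\le2mn/b.$$

Let $C=\operatorname{Cov}(y\mid V_{J^c},W_a)$ in the extra copy, so that $D_{b+1}=\psi(C)$. Since $\psi(C)^{-1}C\preceq\mathbf I+C$, (6) gives $\mathbb E\,e(C\mid D_{b+1})\le n$.

The variable $W_a$ consists of vectors independent of $y$ and at most $a\gamma mn\le mn/b$ bits of transcripts. Also, $N_J$ is independent of the extra copy given $J$. Items 1 and 2 of Lemma 1 and (5) therefore give
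$$\mathbb E\,\mathcal I_y(N_J\mid V_{J^c})\le mn/b+n+2mn/b. \tag{10}$$
For large $m$, the sum of (9) and (10) is at most $6mn/b$. ∎

### D. Witnesses that do not depend on the selected parts

For a map $J\mapsto N_J$ satisfying (a), write $N_+=N_{J\cup\{j\}}$ and $N_-=N_{J\setminus\{j\}}$. Define
$$d_j=d(N_+,N_-),\qquad \Delta_j=\operatorname{tr}(N_+^{-1}N_-)-n-\ln\det(N_+^{-1}N_-).$$
If $\exp(u_i)$ are the eigenvalues of $N_+^{-1}N_-$, then
$$\Delta_j=\sum_i(\exp(u_i)-1-u_i)\ge\sum_i\frac{u_i^2}{2+|u_i|}.$$
Here $|u_i|\le d_j$, and $|u_i|\le2m$ by (a). Consequently,
$$d_j^2\le3m\Delta_j,\qquad d_j\le\Delta_j+\sqrt{2\Delta_j}. \tag{11}$$

We use three standard facts.

- The distance $d$ is invariant under congruence, and $\|\ln N-\ln N'\|_F\le d(N,N')$ [19, Ch. 6].
- A finitely supported random positive definite matrix $N$ has a barycenter $B$ with $\mathbb E\ln(B^{-1/2}NB^{-1/2})=0$ [19, Ch. 6], [20].
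- If $t\in[\tau,1-\tau]$, a real polynomial $f$ of degree at most $k$ in the indicators of $J\sim\mu_t$ satisfies $\|f\|_4\le(9/\tau)^{k/4}\|f\|_2$ [21, Ch. 10].

The last fact extends to functions with values in a Euclidean space, because $\|\sum_i f_i^2\|_2\le\sum_i\|f_i\|_4^2$.

**Lemma 4.** *For $\delta,\tau\in(0,1/2]$ there is $\theta>0$ with the following property for all large $m$. Let $t\in[\tau,1-\tau]$, let $J\sim\mu_t$ on any finite set, and let $J\mapsto N_J$ be a deterministic map satisfying (a). If $\mathbb E\Delta_j\le\theta m$ for every $j$, then some fixed $B\succ0$ satisfies*
$$\mathbb E\,d(N_J,B)^2\le\delta^2m\sum_j\mathbb E\Delta_j.$$

*Proof.* Let $B$ be the barycenter, and put $F(J)=\ln(B^{-1/2}N_JB^{-1/2})$. Then $\mathbb EF=0$ and $\|F(J)\|_F=d(N_J,B)$. The differences
$$G_j(J)=F(J\cup\{j\})-F(J\setminus\{j\})$$
satisfy $\|G_j\|_F\le d_j$.

Expand $F$ in the orthonormal product basis for $\mu_t$. A term of degree greater than $k$ involves more than $k$ indices. Every other nonzero term involves at least one. Hence
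$$\|F\|_2^2\le\sum_j\left(\frac1k\|G_j\|_2^2+\|G_j^{\le k}\|_2^2\right),$$
where the superscript denotes projection onto degrees at most $k$. By duality in the third fact, followed by Hölder's inequality,
$$\|G_j^{\le k}\|_2^2\le(9/\tau)^{k/2}\|G_j\|_{4/3}^2\le(9/\tau)^{k/2}\|G_j\|_1\|G_j\|_2.$$

Put $\iota_j=\mathbb E\Delta_j$. By (11), $\|G_j\|_2^2\le3m\iota_j$ and $\|G_j\|_1\le\iota_j+\sqrt{2\iota_j}$. Since $\iota_j\le\theta m$,
$$\|F\|_2^2\le m\left[\frac3k+(9/\tau)^{k/2}\left(\sqrt{3\theta}+\sqrt{6/m}\right)\right]\sum_j\iota_j.$$
Choose $k$ large, then $\theta$ small, and then $m$ large, so that the bracket is at most $\delta^2$. ∎

**Lemma 5.** *Let $\varphi(t)=\inf_{B\succ0}\mathbb E_{J\sim\mu_t}\Phi_J(B)$. Then*
$$\int_{1/q}^{1-1/q}\varphi(t)\,dt\le10mn/b.$$

*Proof.* Use the matrices of Lemma 3, and put
$$\Lambda(t,\omega)=\sum_j\mathbb E_{J\sim\mu_t}\Delta_j,\qquad f(J)=\mathbb E_\omega\ln\det N_J.$$
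By (b), $\mathbb E_\omega\Delta_j\le f(J\cup\{j\})-f(J\setminus\{j\})$. Summing the right side over $j$ and averaging under $\mu_t$ gives the derivative in $t$ of $\mathbb E_{\mu_t}f$. So, by (a),
$$\int_0^1\mathbb E_\omega\Lambda(t,\omega)\,dt\le f(\mathcal P)-f(\varnothing)\le2mn. \tag{12}$$

Fix $\omega$ and $t\in[1/q,1-1/q]$. Draw $J'\sim\mu_t$ and inspect its coordinates adaptively. Inspect a new coordinate $j$ whenever the mean of $\Delta_j$, conditional on the answers so far, exceeds $\theta m$. Stop when there is no such coordinate.

Let $K$ be the inspected set. Let $\Lambda'$ be the final sum of the conditional means over $j\notin K$. Each inspection removes a term greater than $\theta m$ and preserves the other terms in expectation. Therefore
$$\theta m\,\mathbb E|K|+\mathbb E\Lambda'\le\Lambda. \tag{13}$$

Apply Lemma 4 to the coordinates outside $K$. It gives a matrix $B$ that depends on $J'$ only through the recorded answers.

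Draw $J\sim\mu_t$ independently of $J'$, and put $J''=(J'\cap K)\cup(J\setminus K)$. Given the answers, $J''$ has the same law as $J'$. Hence $J''\sim\mu_t$, and
$$\mathbb E\,d(N_{J''},B)^2\le m\Lambda/b^2.$$
Moreover, $B$ is independent of $J$, and $J\triangle J''\subseteq K$. By (7) and (13),
$$\varphi(t)\le\mathbb E\,\Phi_J(B)\le\mathbb E_{J\sim\mu_t}\Phi_J(N_J)+\frac{\sigma\Lambda}{\theta}+n+\frac{\sqrt{nm\Lambda}}b.$$
This is where the small size of the parts is used: the inspected parts contain few bits.

Average over $\omega$ and integrate over $t$. Lemma 3(c), (12), Jensen's inequality and $\sigma=\theta/b$ bound the result by
$$(6+2+\sqrt2)\,mn/b+n\le10mn/b.\qquad∎$$

### E. Counting the stored bits

Put $r=q-2$ and $\eta=11qmn/b$. Average Lemma 5 over an offset $u\in[0,1]$. This gives equally spaced points $t_l=(l+u)/q$ and fixed matrices $B_l$ such that
$$\mathbb E_{J\sim\mu_{t_l}}\Phi_J(B_l)\le\eta,\qquad 1\le l\le r. \tag{14}$$
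Set $t_0=0$ and $t_{r+1}=1$. Define
$$v_l=\frac{\log\det(\mathbf I+B_l/\varepsilon^2)}{2mn},\qquad w_l=\frac{\log\det(\mathbf I+B_l^{-1})}{2mn}.$$
These numbers are nonnegative, and dropping the identity matrices shows that $v_l+w_l\ge1$.

For $l\le r$, let $X_l$ be an observation of $x$ with Gaussian noise of covariance $\varepsilon^2B_l^{-1}$. Let $X_{r+1}$ have noise covariance $\varepsilon^2\mathbf I$. Take all noises to be independent. Then
$$\mathbb E_{J\sim\mu_{t_l}}I(x;X_l\mid U_J)\le\eta,\qquad 1\le l\le r+1. \tag{15}$$
For $l\le r$, this follows from (14). For $l=r+1$, the left side is at most $n/2$ by (2), (6) and Lemma 1.

Write $X_{\le l}=(X_1,\ldots,X_l)$, and set
$$\alpha_l=I(x;X_{\le l}),\qquad H_l(t)=\mathbb E_{J\sim\mu_t}H(U_J\mid X_{\le l}).$$
We have $\alpha_0=0$, $\alpha_l\ge mnv_l$ for $1\le l\le r$, and $\alpha_{r+1}\ge mn$.

Order the parts. The chain rule gives
$$\frac{H_l(t)}t=\sum_j\mathbb E_{J\sim\mu_t}H\big(U_j\mid U_{\{i\in J:\,i<j\}},X_{\le l}\big).$$
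Thus $H_l(t)/t$ is nonincreasing in $t$ and is at most $\rho_xmn$. Since $U_J$ is a function of $x$, (15) and item 2 of Lemma 1 give
$$
\begin{aligned}
H_{l-1}(t_l)-H_l(t_l)
&=I(x;X_l\mid X_{\le l-1})-\mathbb E_{J\sim\mu_{t_l}} I(x;X_l\mid U_J,X_{\le l-1})\\
&\ge\alpha_l-\alpha_{l-1}-\eta.
\end{aligned}
$$
Alternating this inequality with the monotonicity of $H_l(t)/t$ yields
$$\rho_xmn\ge\frac{H_0(t_1)}{t_1}\ge\sum_{l=1}^{r+1}\frac{\alpha_l-\alpha_{l-1}-\eta}{t_l}.$$
Summation by parts gives
$$\rho_x\ge1+\sum_{l=1}^rv_l\left(\frac1{t_l}-\frac1{t_{l+1}}\right)-\frac{11q^3}b. \tag{16}$$
Apply the same argument to $y$, with noise covariances $B_r,\ldots,B_1,\varepsilon^2\mathbf I$ and densities $1-t_r,\ldots,1-t_1,1$. It gives
$$\rho_y\ge1+\sum_{l=1}^rw_l\left(\frac1{1-t_l}-\frac1{1-t_{l-1}}\right)-\frac{11q^3}b. \tag{17}$$

Consecutive points $t_l$ are at least $1/q$ apart. The coefficients of $v_l$ and $w_l$ are therefore at least $q/(l+2)^2$ and $q/(q-l+1)^2$.

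Let $\lambda=\rho_y/(\rho_x+\rho_y)$. Multiply (16) by $\lambda^2$ and (17) by $(1-\lambda)^2$, and add. Since $v_l+w_l\ge1$,
$$\frac{\rho_x\rho_y}{\rho_x+\rho_y}\ge\lambda^2+(1-\lambda)^2+\sum_{l=1}^{q-2}\min\left\{\frac{\lambda^2q}{(l+2)^2},\frac{(1-\lambda)^2q}{(q-l+1)^2}\right\}-\frac{11q^3}b. \tag{18}$$
As $q\to\infty$, the sum tends to
$$\int_0^1\min\left\{\frac{\lambda^2}{t^2},\frac{(1-\lambda)^2}{(1-t)^2}\right\}dt=2\lambda(1-\lambda).$$
Choosing first $q$ and then $b$ makes the right side of (18) arbitrarily close to $1$. These choices depend only on $\rho_x,\rho_y$. The left side is $(1/\rho_x+1/\rho_y)^{-1}<1$, a contradiction. ∎
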